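\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon_\Phi}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}

\title{Worst-Case Limits of Occupancy-Based Weight Selection\\
for Approximate Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The state-relevance weights of an approximate linear program (ALP) can be chosen
by repeatedly moving them, with step size $\eta\in(0,1)$, toward the discounted
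occupancy of a policy extracted from the current solution. Li et al.\ (2026)
make this iteration converge by replacing the greedy policy with a smoothed dual
policy. We ask what policy guarantee such iterations can have. We consider finite
discounted problems with exact occupancies and $K\ge2$ basis functions whose span
contains the constants. The loss of the greedy ALP policy is measured in units of
the classical bound for self-consistent weights. Suppose that the solver returns
basic solutions and that, at states without dual mass, the extracted policy is a
fixed function of the approximate action gaps. We prove that on some instance
every late iterate then loses a factor arbitrarily close to
$\Lambda=\sum_{j=0}^{K-2}(1-\eta)^{-j}$, or more. Conversely, from strictly
positive initial weights, the best late iterates of the unsmoothed greedy
iteration attain $\Lambda$ up to a factor $1+2\alpha(1-\alpha)$, where $\alpha$
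is the discount factor, even when the iteration cycles. For the dual method with
a uniform target policy, the factor is unbounded already for $K=2$, at every
smoothing level. An exponential lower bound also holds for nonlinear,
instance-independent updates that forget past weights at a fixed geometric rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

Approximate linear programming (ALP) fits the value function of a Markov decision
process (MDP) with $K$ basis functions by maximizing a weighted average of the
fitted values subject to the Bellman inequalities
\citep{schweitzer1985,defarias2003}. The weights affect the greedy policy that is
eventually deployed. Suppose that they are \emph{self-consistent}, meaning equal
to the discounted occupancy of that greedy policy. Then two bounds of
\citet{defarias2003} combine to limit the policy loss to
\begin{equation}\label{eq:B}
B:=\frac{2\eps}{(1-\alpha)^2},
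\end{equation}
where $\alpha$ is the discount factor and $\eps$ is the best uniform
approximation error of the basis. Other ALP performance bounds rest on similar
alignment assumptions \citep{desai2012}.

This has led to methods that alternate between solving the ALP and moving the
weights toward an occupancy measure. The primal iterative algorithm (PIA) uses
the occupancy of the greedy policy. It was suggested by \citet{defarias2003} and
developed by \citet{letallec2004} and, with damping, by \citet{defarias2008}. It
need not converge. \citet{pakiman2025} report unstable behavior in inventory
control, and \citet{li2026} observe a cycle between two poor policies in patient
scheduling. Related oscillations are familiar in approximate policy iteration
\citep{bertsekas2011}, and on-policy weighting can make Q-learning exponentially
slow in the horizon \citep{kumar2020}.

The closest work to ours is that of \citet{li2026}. They place PIA in a framework
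with a general policy generator and a general weight update, and propose a dual
iterative algorithm (DIA) whose generator smooths the dual ALP solution. With
enough smoothing, DIA converges geometrically to a unique fixed point for every
step size $\eta\in(0,1]$, and their rate is best at $\eta=1$. Their performance
bound is a posteriori. It leaves open whether DIA, or another method in the
framework, guarantees a loss comparable to $B$. We are also unaware of an earlier
guarantee of this type for a run of PIA that does not converge.

\smallskip
\noindent\textit{Contributions.}
We answer these questions for \emph{local} generators. A local generator is
unrestricted at states with positive dual mass. At all other states, it applies a
fixed rule to the gaps between the approximate action values. The class contains
PIA, Boltzmann policies, and DIA with a uniform target policy. Throughout, the MDP
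is finite, the span of the basis contains the constants, occupancies are exact,
and the policy being evaluated is the greedy one. The lower bounds assume that the
solver returns basic solutions. Write $d=K-1\ge1$, $\rho=1-\eta$, and
\begin{equation}\label{eq:Lambda}
\Lambda_n:=\frac{\rho}{\eta}\left(\rho^{-n}-1\right),
\qquad\text{so that}\qquad
\Lambda_n=1+\rho^{-1}+\dots+\rho^{-(n-1)}\ \text{ for integer } n\ge1 .
\end{equation}

First, for each $\eta\in(0,1)$ we construct an MDP with $3K$ states on which PIA,
from any initial weights, eventually produces only policies with loss nearly
$\Lambda_dB$. For each integer $n\ge d$, a variant has loss nearly $\Lambda_nB$ on
at least a fraction $d/n$ of the iterations (Theorem~\ref{thm:cycling}). We prove
a matching upper bound for strictly positive initial weights
(Theorem~\ref{thm:upper} and Corollary~\ref{cor:steps}). The fraction $d/n$ is
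exact. The loss level is exact up to a factor $1+2\alpha(1-\alpha)$, which is at
most $3/2$ and tends to $1$ as $\alpha\to1$.

Second, smoothing cannot improve this guarantee. If a local generator is not
greedy at states without dual mass, its worst-case loss is an unbounded multiple
of $B$, even for $K=2$ (Theorem~\ref{thm:smoothing}). For DIA with a uniform
target, the multiple can be exponential in the number of states, for all parameter
values and on an instance where uniform weights give an optimal policy. Thus PIA
is minimax optimal among local generators, up to the factor above
(Corollary~\ref{cor:minimax}).

Third, nonlinear updates do not remove the exponential dependence on $K$. Any
instance-independent update that forgets past weights at rate $\rho$ has
worst-case factor at least $\alpha\max\{d,\rho^{-(d-1)}\}$
(Theorem~\ref{thm:general}). For fixed $\alpha$, a factor polynomial in $K$
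therefore requires $1-\rho=O(\log K/K)$. In the other direction, PIA with
$\eta=1/K$ and uniform initial weights finds a policy with loss at most $4dB$
within $\lceil3d\log|\cS|\rceil$ iterations, where $\cS$ is the state space.

The upper bound uses a volume argument. Related arguments appear in optimal design
\citep{wynn1970,khachiyan1996} and in optimistic reinforcement learning
\citep{jiang2017}. \citet{russac2019} give a determinant version with exponential
forgetting, and \citet{ross2011} obtain best-iterate guarantees by aggregating past
occupancies. To reach the sharp constant, we use sums of segments in place of
ellipsoids and a loss functional that vanishes on constants.

Section~\ref{sec:problem} defines the setting, and Section~\ref{sec:instances}
constructs the instances. Section~\ref{sec:analysis} proves the lower and upper
bounds. Section~\ref{sec:conclusion} discusses their scope.

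\section{Problem Description}\label{sec:problem}

An \emph{instance} consists of a finite MDP, an initial distribution $\nu$, and a
basis. The MDP has states $\cS$, finite action sets $\mathcal A(x)$, costs
$g(x,a)\in\R$, transition probabilities $P(y\mid x,a)$, and discount factor
$\alpha\in(0,1)$. A stationary policy $\pi$ has cost vector $g_\pi$, transition
matrix $P_\pi$, value $J^\pi=(I-\alpha P_\pi)^{-1}g_\pi$, and occupancy
\begin{equation}\label{eq:occupancy}
\mu_\pi^\top=(1-\alpha)\nu^\top(I-\alpha P_\pi)^{-1}.
\end{equation}
Its \emph{loss} is $\nu^\top(J^\pi-J^*)$, where $J^*$ is the optimal value
function.

The basis consists of $K=d+1\ge2$ linearly independent functions whose span
$\cV\subseteq\R^{\cS}$ contains the constant function $\one$. We write
$\phi(x)\in\R^K$ for the vector of their values at $x$. We set
$\eps=\min_{J\in\cV}\|J^*-J\|_\infty$ and define $B$ by \eqref{eq:B}. For weights
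$c$ in the probability simplex $\Delta(\cS)$, the ALP is
\begin{equation}\label{eq:alp}\tag{ALP}
\max_{J\in\cV}\ c^\top J
\quad\text{s.t.}\quad
s_J(x,a):=g(x,a)+\alpha\sum_{y}P(y\mid x,a)J(y)-J(x)\ge0
\quad\forall x,a .
\end{equation}
A policy is \emph{greedy} for $J$ if it chooses a minimizer of $s_J(x,\cdot)$ at
each $x$. The \emph{gap vector} at $x$ is $s_J(x,\cdot)-\min_a s_J(x,a)$. Given an
optimal dual solution $\lambda$, the \emph{dual mass} at $x$ is
$\sum_a\lambda(x,a)$.

A \emph{run} of the framework of \citet{li2026} starts from
$c^{(0)}\in\Delta(\cS)$. At iteration $m=0,1,\dots$, it solves \eqref{eq:alp} and
its dual with weights $c^{(m)}$, obtaining a primal solution $J_m$. It then
generates a policy $\pi_m$ and sets $c^{(m+1)}=\cU(c^{(m)},\mu_{\pi_m})$. As in
that paper, the weights are judged by their greedy policy. We write $u_m$ for a
greedy policy for $J_m$ and
\[
\ell_m:=\nu^\top(J^{u_m}-J^*)
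\]
for its loss. Unless stated otherwise, $J_m$ is a \emph{basic} solution, that is,
an extreme point of the optimal set. It may be any such point.

\smallskip
\noindent\textit{Policy Generation.}
A generator is \emph{local} if there is a map $\psi$, sending gap vectors of any
length to probability vectors of the same length, such that
$\pi_m(\cdot\mid x)=\psi(\text{gap vector at }x)$ whenever $x$ has zero dual mass.
The map $\psi$ is fixed before the instance is chosen. It may depend on $\alpha$,
the step size, and an upper bound on the number of basis functions. Nothing is
required at states with positive dual mass.

A local generator is \emph{greedy} if, for every gap vector with exactly one zero,
$\psi$ puts all its mass on that zero. PIA, which takes $\pi_m=u_m$, has this
property. Boltzmann policies at a fixed positive temperature do not. DIA mixes a
softmax of $\lambda(x,\cdot)$ at temperature $\tau>0$ with a target policy $q$,
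and gives $q$ the weight $\epsilon/(\epsilon+\sum_a\lambda(x,a))$, where
$\epsilon>0$. It therefore equals $q$ at states with zero dual mass. With uniform
$q$, the variant called DIA (Random) by \citet{li2026}, it is local and not
greedy. This remains true when $\tau$ and $\epsilon$ are tuned to the instance.

\smallskip
\noindent\textit{Weight-Update Rule.}
Both PIA and DIA use the linear update
\begin{equation}\label{eq:update}
\cU(c,\mu)=\rho c+\eta\mu,\qquad \rho=1-\eta .
\end{equation}
More generally, for $\rho\in[0,1)$, we call an update \emph{$\rho$-forgetting} if
\begin{equation}\label{eq:forgetting}
\|\cU(c,\mu)-\cU(c',\mu)\|_1\le\rho\|c-c'\|_1
\quad\text{and}\quad
\cU(\mu,\mu)=\mu
\qquad\forall c,c',\mu\in\Delta(\cS),
\end{equation}
and if it is instance-independent. The latter means that one map $\cU$ is used for
all instances with state set $\{1,\dots,N\}$. The update \eqref{eq:update} is
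$\rho$-forgetting. The generalized updates for which Remark~1 of \citet{li2026}
proves convergence satisfy \eqref{eq:forgetting}, with $\rho$ equal to their
constant $L_c$.

\section{A Family of Hard Instances}\label{sec:instances}

All our lower bounds use one construction. The MDP has a cost-free home state and
$d$ costly trap states. The ALP can either underestimate all these states by one
unit or concentrate a much larger error on a single trap. It prefers the second
option as soon as the weight of a trap falls below a threshold $\theta$. The greedy
policy then enters that trap. The visit restores the weight of this trap, but the
weights of the other traps decay in the meantime.

Fix $d\ge1$, $\theta\in(0,1/d]$, and $0<\zeta<\alpha/(2K)$, where $K=d+1$. Index
the coordinates of $\R^K$ by $0,\dots,d$, with unit vectors $e_0,\dots,e_d$. Put
$\omega=1-K\zeta$ and
\[
p_j=\zeta\one+\omega e_j,\qquad
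w_j=\theta\sum_{i=1}^d e_i+(1-d\theta)e_j,\qquad
G=\frac{\alpha\omega-(1-\alpha)\zeta/2}{\theta}.
\]
Each $p_j$ and $w_j$ is a probability vector. Also $G>0$, and $G\to\alpha/\theta$
as $\zeta\to0$.

The instance $\cM(d,\theta,\zeta)$ starts at $x_0$ and has three states for each
$j\in\{0,\dots,d\}$:
\[
\begin{array}{c|c|c|c|c}
\text{state}&\phi&\text{actions}&\text{cost}&\text{next state}\\ \hline
x_j&p_j&k\in\{0,\dots,d\}&G\,\one\{k\ge1\}&x_k\\
y_j&(1-\alpha)e_j+\alpha p_0&\text{one}&0&x_0\\
z_j&(1-\alpha)w_j+\alpha p_0&\text{one}&-(1-\alpha)&x_0
\end{array}
\]
Thus $x_0$ is the home state and $x_1,\dots,x_d$ are the traps. The basis functions
sum to one, and they are independent because the $p_j$ are. The states $y_j$ and
$z_j$ only contribute constraints. The states $z_j$ amplify the approximation error
by a factor of order $1/(1-\alpha)$, an effect of the kind studied by
\citet{petrik2009}.

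We sometimes add \emph{auxiliary states} and start from one of them. An auxiliary
state has feature vector $p_0$, nonnegative costs, and at least one action of cost
zero. All its transitions lead to $x_0$ or to auxiliary states.

We parametrize $\cV$ by $J(x)=-\phi(x)^\top f$ with $f\in\R^K$, and write
$C=\sum_xc(x)\phi(x)$. Since every $\phi(x)$ is a strictly positive probability
vector, so is $C$. Define
\[
f^0=\one,\qquad f^i=e_i/\theta\quad(i=1,\dots,d),
\]
so that $C^\top f^0=1$ and $C^\top f^i=C_i/\theta$.

\begin{lemma}[Solution Structure]\label{lem:structure}
The following hold for $\cM(d,\theta,\zeta)$, with or without auxiliary states, and
for every $c\in\Delta(\cS)$.
\begin{enumerate}
\item[(a)] $\eps=(1-\alpha)/2$, and hence $B=1/(1-\alpha)$.
\item[(b)] The optimal set of \eqref{eq:alp} is the convex hull of those $f^i$,
$0\le i\le d$, that minimize $C^\top f^i$. These are its basic solutions.
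\item[(c)] Every optimal dual solution has zero mass at the states $x_j$ and at the
auxiliary states.
\item[(d)] Under $f^i$, action $i$ is the unique greedy action at every $x_j$. From
$x_0$, the greedy policy has loss $GB$ if $i\ge1$ and loss $0$ if $i=0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
We have $J^*(z_j)=-(1-\alpha)$ and $J^*=0$ elsewhere, so a constant function
attains error $(1-\alpha)/2$. The vector $\phi(z_j)$ is a convex combination of the
vectors $\phi(y_k)$. Hence any $J\in\cV$ with error $\varepsilon$ satisfies
$-\varepsilon\le J(z_j)\le-(1-\alpha)+\varepsilon$. This proves (a).

In terms of $f$, the ALP minimizes $C^\top f$. The constraint at $y_j$ is
$f_j\ge0$, and the constraint at $z_j$ is $w_j^\top f\ge1$. Consider first the
relaxation that has only these constraints. Write $f=b\one+\tilde f$, where
$b=\min_jf_j\ge0$ and $\tilde f\ge0$. Then
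\[
\min_jw_j^\top f=b+\theta\sum_{i=1}^d\tilde f_i\ge1 .
\]
With $\gamma=\min_{0\le i\le d}C^\top f^i>0$, it follows that
\[
C^\top f=b+C_0\tilde f_0+\sum_{i=1}^dC_i\tilde f_i
\ \ge\ \gamma\Bigl(b+\theta\sum_{i=1}^d\tilde f_i\Bigr)\ \ge\ \gamma .
\]
Equality requires $\tilde f_0=0$. It also requires that
$f=bf^0+\sum_{i\ge1}\theta\tilde f_if^i$ be a convex combination of points $f^i$
with $C^\top f^i=\gamma$. Every $f^i$ is feasible for the relaxation, so its
optimal set is the one described in (b).

We next show that each $f^i$ satisfies the omitted constraints strictly. At an
auxiliary state, each residual is at least $(1-\alpha)p_0^\top f^i>0$. At $(x_j,k)$
the residual is
\begin{equation}\label{eq:residual}
G\,\one\{k\ge1\}-\alpha p_k^\top f^i+p_j^\top f^i .
\end{equation}
For $i=0$, this is at least $1-\alpha$. For $i\ge1$, we have
$p_k^\top f^i=(\zeta+\omega\one\{k=i\})/\theta$. So \eqref{eq:residual} is at least
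$(1-\alpha)\zeta/\theta$ when $k\ne i$. When $k=i$, it is at least
\[
G-\frac{\alpha\omega}{\theta}+\frac{(1-\alpha)\zeta}{\theta}
=\frac{(1-\alpha)\zeta}{2\theta}>0 .
\]
The ALP and its relaxation therefore have the same optimal set. The $f^i$ are
linearly independent, which completes (b). Complementary slackness gives (c).

Finally, $0<G<\alpha\omega/\theta$, so $k=i$ is the unique minimizer of
\eqref{eq:residual}. For $i\ge1$ the greedy policy pays $G$ in every period, for a
loss of $G/(1-\alpha)=GB$. For $i=0$ it pays nothing.
\end{proof}

\section{Lower Bounds and Performance Analysis}\label{sec:analysis}

Section~\ref{sec:lower} derives three lower bounds from
Lemma~\ref{lem:structure}. Section~\ref{sec:upper} shows that PIA matches the first
of them. The discount factor $\alpha\in(0,1)$ is arbitrary and fixed.

\subsection{Lower Bounds}\label{sec:lower}

We begin with the linear update and greedy generators. A trap that is visited once
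every $n$ iterations has weight about $\alpha/\Lambda_n$ just before each visit. We
place the threshold slightly above this value.

\begin{theorem}[Cycling]\label{thm:cycling}
Let $\eta\in(0,1)$, let $n\ge d\ge1$ be integers, and let $0<t<\Lambda_n$. There is
an instance with $K=d+1$ basis functions and $3K$ states on which every run with
the update \eqref{eq:update}, a greedy local generator, and basic solutions
satisfies
\[
\liminf_{M\to\infty}\frac1M\,\#\{m<M:\ \ell_m>tB\}\ \ge\ \frac dn .
\]
If $n=d$, then $\ell_m>tB$ for all large $m$, and for all $m$ when $c^{(0)}$ is
close enough to $\nu$. For almost every $c^{(0)}$, all ALPs in the run have unique
solutions, so the restriction to basic solutions is then unnecessary.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:cycling}]
Since $\Lambda_n\ge d$ and $\alpha<1$, we can choose $\theta$ with
$\alpha/\Lambda_n<\theta<\min\{\alpha/t,1/d\}$. Put $A=\rho\theta+\eta\alpha$. As
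$1/\Lambda_n=\eta\rho^{n-1}/(1-\rho^n)$, the inequality $\theta>\alpha/\Lambda_n$
is equivalent to $\rho^{n-1}A<\theta$. Choose $\zeta$ so small that
\begin{equation}\label{eq:choice}
\rho^{n-1}A+\zeta<\theta\qquad\text{and}\qquad G>t,
\end{equation}
and take the instance $\cM(d,\theta,\zeta)$.

Let $f^{i_m}$ be the solution at iteration $m$. By Lemma~\ref{lem:structure}(c,d),
$\pi_m=u_m$, and $\ell_m>tB$ whenever $i_m\ne0$. The occupancy of $\pi_m$ puts mass
$1-\alpha$ on $x_0$ and the remaining mass $\alpha$ on $x_{i_m}$. For each trap $k$,
the quantity $D_k^{(m)}=C_k^{(m)}-\zeta$ therefore obeys
\begin{equation}\label{eq:D}
D_k^{(m+1)}=\rho D_k^{(m)}+\eta\alpha\omega\,\one\{i_m=k\}.
\end{equation}
If $i_m=k$, then $C_k^{(m)}\le\theta$ by Lemma~\ref{lem:structure}(b), so
$D_k^{(m+1)}\le A$. By induction, $D_k^{(m)}\le\max\{\rho^m,A\}$. Hence there is an
$m_0$ such that $D_k^{(m)}\le A$ for all $m\ge m_0$ and all traps $k$.

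Let $m\ge m_1:=m_0+n-1$, and suppose that some trap $k$ is absent from
$i_{m-n+1},\dots,i_{m-1}$. By \eqref{eq:choice} and \eqref{eq:D},
$C_k^{(m)}\le\rho^{n-1}A+\zeta<\theta$, and so $i_m\ne0$. Thus $i_m=0$ is possible
only if all $d$ traps were selected in the preceding $n-1$ iterations. For $n=d$
this cannot happen.

For general $n$, scan the indices backward from $M-1$ until the current index is
below $m_1$. If the current index $m$ has $i_m\ne0$, remove it. Otherwise remove
the block $\{m-n+1,\dots,m\}$. In every removed set, at least a fraction $d/n$ of
the indices select a trap. At least $M-m_1$ indices are removed, which proves the
frequency bound.

At $c^{(0)}=\nu$ we have $D_k^{(0)}=0$. For $n=d$ and $c^{(0)}$ near $\nu$, we
therefore have $D_k^{(0)}\le\rho^{d-1}A$ for all traps, and we can take $m_0=0$.
For $m<d-1$, some trap has never been selected and again has $C_k^{(m)}<\theta$. So
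$i_m\ne0$ for every $m$.

Finally, suppose that the ALP first has several optimal solutions at iteration $m$.
Then $C_k^{(m)}=\theta$ for some trap $k$, or $C_k^{(m)}=C_l^{(m)}$ for two distinct
traps. By \eqref{eq:D}, for each history $i_0,\dots,i_{m-1}$ this equation fixes the
$c^{(0)}$-average of $\phi_k$ or of $\phi_k-\phi_l$. These functions are not
constant. The exceptional initial weights thus lie in countably many proper affine
subsets of $\Delta(\cS)$.
\end{proof}

Since $\Lambda_n/n\to\infty$, no bound of the form $\text{const}(K,\eta,\alpha)\,B$
holds for the long-run average loss of PIA, or for all of its late iterates. We next
show that a non-greedy generator has no such bound even for its best late iterate.
The proof places the trap behind a long corridor, a standard obstacle to undirected
exploration \citep[see][]{kakade2002}.

\begin{theorem}[Smoothing]\label{thm:smoothing}
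Fix a local generator that is not greedy, a number $\rho\in[0,1)$, and $t>0$. There
is an instance with two basis functions and $B>0$ that has the following properties.
\begin{enumerate}
\item[(a)] Uniform weights yield an optimal greedy policy.
\item[(b)] All runs with an update satisfying \eqref{eq:forgetting} converge to one
and the same fixed point. The greedy loss exceeds $tB$ at that point and at all
sufficiently late iterates.
\end{enumerate}
For DIA with a uniform target and every large $L$, a single instance with $L+7$
states has these properties for all $\tau,\epsilon>0$ and all $\eta\in(0,1]$, with
greedy loss at least $\alpha2^LB/6$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:smoothing}]
There is a gap vector $\delta$ with a unique zero, at position $a^*$, such that
$\psi(\delta)_{a^*}<1$. Set
\[
\beta=\max\{\psi(\delta)_{a^*},1/2\},\qquad
\chi=(\alpha\beta)^L,\qquad
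\theta=\frac{3\chi}{1-\rho}.
\]
Take $L$ so large that $\theta<1/(2L+14)$. Then take $\zeta<\chi$ so small that
$G\ge\alpha/(2\theta)$.

Add auxiliary states $b_0,\dots,b_L$ to $\cM(1,\theta,\zeta)$, and start at $b_1$.
The state $b_0$ is absorbing, with one action of cost zero. For $1\le j\le L$, the
actions at $b_j$ have cost vector $\delta$. Action $a^*$ leads to $b_{j+1}$, where
$b_{L+1}:=x_0$, and every other action leads to $b_0$.

All successors of $b_j$ have feature vector $p_0$. So for $1\le j\le L$, the gap
vector at $b_j$ equals $\delta$ under every $J\in\cV$. Every greedy policy therefore
reaches $x_0$ at time $L$ at no cost. Under $f^0$ it is optimal. Under $f^1$ its loss
is
\begin{equation}\label{eq:corridor}
\alpha^LGB\ \ge\ \frac{\alpha(1-\rho)}{6}\,\beta^{-L}B,
\end{equation}
which exceeds $tB$ for large $L$. Uniform weights give
$C_1\ge(1-\zeta)/(L+7)>\theta$, so they select $f^0$. This proves (a).

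By Lemma~\ref{lem:structure}(c), every generated policy uses $\psi(\delta)$ at
$b_1,\dots,b_L$. Let $\mu^\circ$ be the occupancy of the policy that does the same
and takes action $0$ at $x_0$ and $x_1$. The measures $\mu_{\pi_m}$ and $\mu^\circ$
agree outside $\{x_0,x_1\}$, and each gives this set mass at most $\chi$. Hence
$\|\mu_{\pi_m}-\mu^\circ\|_1\le2\chi$. Condition \eqref{eq:forgetting} implies
$\|\cU(c,\mu)-\mu\|_1\le\rho\|c-\mu\|_1$, and therefore
\[
\|c^{(m+1)}-\mu^\circ\|_1\le\rho\|c^{(m)}-\mu^\circ\|_1+4\chi .
\]
The function $\phi_1$ takes values in $[0,1]$ and has $\mu^\circ$-average $\zeta$.
Consequently,
\begin{equation}\label{eq:starved}
\limsup_{m\to\infty}C_1^{(m)}\le\zeta+\frac{2\chi}{1-\rho}<\theta .
\end{equation}
So $f^1$ is the unique ALP solution for all large $m$. From then on $\pi_m$ is a
single policy $\pi$, determined by $\psi$ and $f^1$, and $c^{(m)}$ converges
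geometrically to $\mu_\pi$. By \eqref{eq:starved}, the weights $\mu_\pi$ also select
$f^1$, so they are a fixed point. This proves (b).

For DIA, carry out the construction with $\delta=(0,1)$ and $\rho=0$. By
Lemma~\ref{lem:structure}(c), DIA generates the uniform policy for all $c$, $\tau$,
and $\epsilon$. For every $\eta$, its weights thus converge to the same $\mu_\pi$,
where $C_1<\theta$. Now apply \eqref{eq:corridor} with $\beta=1/2$.
\end{proof}

\begin{remark}[An Optimal Target Policy]
Giving DIA an optimal target policy does not restore a guarantee. Take
$\cM(1,\theta,\zeta)$ with $\zeta<\theta$, and let $q$ always choose action $0$. By
Lemma~\ref{lem:structure}(c), DIA generates $q$ for every $c$, so its fixed point is
$\nu$. There $C_1=\zeta<\theta$, and the greedy loss is $GB$. The factor $G$ is
unbounded as $\theta\to0$. \hfill$\square$
\end{remark}

A nonlinear update could try to protect a trap by placing weight on states that have
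not been visited recently. The next result shows that an instance-independent rule
cannot do so, because the traps can be hidden among many other states.

\begin{theorem}[General Updates]\label{thm:general}
Fix $d\ge1$, a local generator, and a $\rho$-forgetting update with $\rho\in[0,1)$.
Let
\[
0<t<\alpha\max\{d,\rho^{-(d-1)}\},
\]
where, for $\rho=0$, the power is $1$ if $d=1$ and $+\infty$ if $d\ge2$. There is an
instance with at most $d+1$ basis functions and $B>0$ on which every run with basic
solutions has $\ell_m>tB$ for all large $m$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose first that $t<\alpha d$. Take $\cM(d,1/d,\zeta)$ with $G>t$. For every $c$
we have $C_0>0$, so some trap has $C_k<1/d$. Hence $f^0$ is never optimal, and every
basic solution has greedy loss $GB$. This case does not depend on how the weights
are chosen.

Now suppose that $\alpha d\le t<\alpha\rho^{-(d-1)}$, so that $d\ge2$. By
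Theorem~\ref{thm:smoothing}, we may assume that the generator is greedy. Choose
$\theta$ with $\rho^{d-1}<\theta<\alpha/t\le1/d$. Then choose $\zeta$ with
$\rho^{d-1}+2\zeta<\theta$ and $G>t$. Add absorbing, single-action auxiliary states
to $\cM(d,\theta,\zeta)$ until there are $N$ states, where $3K^d/(N-K)\le\zeta$.
Label the states by $1,\dots,N$ uniformly at random.

Let $\mu^i$ be the occupancy of the greedy policy under $f^i$. It is supported on
$\{x_0,x_i\}$. For a word $s\in\{0,\dots,d\}^{d-1}$, let $c[s]$ be the vector
obtained from the uniform weights by applying $\cU$ with
$\mu^{s_1},\dots,\mu^{s_{d-1}}$ in turn. Let $E_s$ consist of the $3K$ original
states with $x_0,x_{s_1},\dots,x_{s_{d-1}}$ removed.

The vector $c[s]$ is determined by the labels of the removed states. Given those
labels, each state of $E_s$ has a label that is uniform on a set of size at least
$N-K$. So the expected mass $c[s](E_s)$ is at most $3K/(N-K)$. Summing over the
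$K^{d-1}$ words shows that some labeling satisfies $c[s](E_s)\le\zeta$ for all $s$.
Fix this labeling.

Consider any run and any $m\ge d-1$. Let $s$ list the indices of the solutions
selected in the preceding $d-1$ iterations. Applying \eqref{eq:forgetting} $d-1$
times gives $\|c^{(m)}-c[s]\|_1\le2\rho^{d-1}$, and hence
$c^{(m)}(E_s)\le\zeta+\rho^{d-1}$. Some trap $k$ does not occur in $s$. For this
trap, $\phi_k=\zeta$ outside $E_s$ and $\phi_k\le1$ on $E_s$. Therefore
$C_k^{(m)}\le2\zeta+\rho^{d-1}<\theta$. By Lemma~\ref{lem:structure},
$\ell_m=GB>tB$.
\end{proof}

In particular, undamped PIA has an unbounded factor for $K\ge3$. The theorem also
limits the convergence analysis of \citet{li2026}. Their contraction modulus is at
least $\rho$. For local generators and instance-independent updates, a modulus
bounded away from $1$ thus entails a worst-case factor at least exponential in $K$.

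\subsection{Performance Analysis}\label{sec:upper}

The matching upper bound rests on two lemmas. The first bounds the greedy loss by a
linear functional of the approximation error. This functional vanishes on constants,
which is why the final bound involves $d$ and not $K$. Write
$\osc(f)=\max_xf(x)-\min_xf(x)$. Fix a policy $\pi^*$ that is optimal from every
state, and define
\[
v_\pi^\top:=\alpha\,\mu_\pi^\top(P_\pi-P_{\pi^*}).
\]
The vector $v_\pi/\alpha$ is a difference of two probability vectors. Hence
$v_\pi^\top\one=0$ and $|v_\pi^\top f|\le\alpha\osc(f)$ for all $f\in\R^{\cS}$.

\begin{lemma}[Loss Functional]\label{lem:functional}
Let $J$ be feasible for \eqref{eq:alp}, and put $h=J^*-J$. Then $h\ge0$, and
$|v_\pi^\top h|\le\mu_\pi^\top h$ for every policy $\pi$. If $u$ is greedy for $J$,
then $(1-\alpha)\nu^\top(J^u-J^*)\le v_u^\top h$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:functional}]
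Subtracting $J\le g_{\pi^*}+\alpha P_{\pi^*}J$ from
$J^*=g_{\pi^*}+\alpha P_{\pi^*}J^*$ gives $h\ge\alpha P_{\pi^*}h$. Iterating gives
$h\ge0$. Thus $\alpha\mu_\pi^\top P_{\pi^*}h$ lies in $[0,\mu_\pi^\top h]$. By
\eqref{eq:occupancy}, $\alpha\mu_\pi^\top P_\pi=\mu_\pi^\top-(1-\alpha)\nu^\top$, so
$\alpha\mu_\pi^\top P_\pi h$ lies in the same interval. The difference of these two
numbers is $v_\pi^\top h$, which proves the first inequality.

For the second, we use the performance-difference identity \citep{kakade2002}. Since
$J^u-J^*=(I-\alpha P_u)^{-1}(g_u+\alpha P_uJ^*-J^*)$,
\begin{align*}
(1-\alpha)\nu^\top(J^u-J^*)
&=\mu_u^\top\bigl(g_u+\alpha P_uJ^*-g_{\pi^*}-\alpha P_{\pi^*}J^*\bigr)\\
&=\mu_u^\top\bigl(g_u+\alpha P_uJ-g_{\pi^*}-\alpha P_{\pi^*}J\bigr)+v_u^\top h .
\end{align*}
The first term on the last line is nonpositive because $u$ is greedy.
\end{proof}

The second lemma limits how often a new functional can be large relative to a
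discounted sum of the earlier ones.

\begin{lemma}[Volume Growth]\label{lem:volume}
Let $X$ be a $d$-dimensional real normed space, and let $v_0,v_1,\dots$ be linear
functionals on $X$ of norm at most $1$. Let $\sigma\in(0,1]$, $\eta_m\in(0,1)$, and
$\rho_m=1-\eta_m$. Define
\[
N_0(f)=\sigma\|f\|,\qquad
N_{m+1}(f)=\rho_mN_m(f)+\eta_m|v_m(f)|,\qquad
t_m=\max_{f\ne0}\frac{|v_m(f)|}{N_m(f)} .
\]
Then, for every $M\ge1$,
\begin{equation}\label{eq:potential}
\sum_{m<M}\log\Bigl(1+\frac{\eta_m}{\rho_m}\,t_m\Bigr)
\ \le\ d\Bigl(\log\frac1\sigma+\sum_{m<M}\log\frac1{\rho_m}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Each $N_m$ is a norm, and $N_m\le\|\cdot\|$. Let $Z_m\subset X^*$ be the symmetric
convex body with support function $N_m$. Support functions add under Minkowski sums,
so
\[
Z_{m+1}=\rho_m\Bigl(Z_m+\frac{\eta_m}{\rho_m}[-v_m,v_m]\Bigr).
\]
Suppose that $v_m\ne0$, and measure lengths parallel to $v_m$ in units of $v_m$. If
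$z$ and $z+av_m$ both lie in $Z_m$, then $|a|\,|v_m(f)|\le2N_m(f)$ for all $f$, so
$|a|\le2/t_m$. Every chord of $Z_m$ parallel to $v_m$ thus has length at most
$2/t_m$. Adding the segment lengthens each such chord by $2\eta_m/\rho_m$. By
Fubini's theorem,
\[
\vol Z_{m+1}\ \ge\ \rho_m^d\Bigl(1+\frac{\eta_m}{\rho_m}\,t_m\Bigr)\vol Z_m .
\]
This also holds when $v_m=0$. Finally, $N_M\le N_0/\sigma$ gives
$\vol Z_M\le\sigma^{-d}\vol Z_0$. Multiply the inequalities and take logarithms.
\end{proof}

We now combine the lemmas. Put $\kappa=\alpha(1-\alpha)\le1/4$.

\begin{theorem}[Performance Without Convergence]\label{thm:upper}
Run PIA on any instance with $K=d+1$ basis functions, using the linear update with
step sizes $\eta_m\in(0,1)$. Suppose that $\sigma:=\min_xc^{(0)}(x)>0$. The optimal
solutions $J_m$ need not be basic, and greedy ties may be broken arbitrarily. Then
there are numbers $t_m\ge0$ that satisfy \eqref{eq:potential} for every $M$ and
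\begin{equation}\label{eq:loss}
\ell_m\le\bigl[(1+\kappa)t_m+\kappa\bigr]B\qquad\text{for every }m .
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\one\in\cV$, there is a $\bar J\in\cV$ with $0\le\bar J-J^*\le2\eps$. Put
$\Gamma=2\eps/(1-\alpha)$, so that $B=\Gamma/(1-\alpha)$ and
$2\alpha\eps=\kappa\Gamma$. For all $(x,a)$,
\[
g(x,a)+\alpha\sum_yP(y\mid x,a)\bigl(\bar J(y)-\Gamma\bigr)
\ \ge\ J^*(x)-\alpha\Gamma\ \ge\ \bar J(x)-\Gamma .
\]
So $\bar J-\Gamma\one$ is feasible, as in \citet{defarias2003}. The optimality of
$J_m$ then gives
\begin{equation}\label{eq:opt}
c^{(m)\top}(\bar J-J_m)\le\Gamma .
\end{equation}
Also, for every policy $\pi$,
\begin{equation}\label{eq:shift}
|v_\pi^\top(\bar J-J^*)|\le\alpha\osc(\bar J-J^*)\le\kappa\Gamma .
\end{equation}

Apply Lemma~\ref{lem:volume} to the $d$-dimensional space $X=\cV/\R\one$, with norm
$\osc$ and functionals $v_m=v_{u_m}$. This defines $N_m$ and $t_m$ and yields
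\eqref{eq:potential}. We claim that, for every feasible $J$ and every $m$,
\begin{equation}\label{eq:dominate}
N_m(\bar J-J)\le c^{(m)\top}(\bar J-J)+\kappa\Gamma .
\end{equation}
Write $f=\bar J-J$, so that $f\ge J^*-J\ge0$. For $m=0$, we have
$\sigma\osc(f)\le\sigma\max_xf(x)\le c^{(0)\top}f$. For the induction step,
Lemma~\ref{lem:functional} and \eqref{eq:shift} give
\[
|v_m^\top f|\le\mu_{u_m}^\top(J^*-J)+\kappa\Gamma\le\mu_{u_m}^\top f+\kappa\Gamma .
\]
Adding $\eta_m$ times this inequality to $\rho_m$ times \eqref{eq:dominate} proves
\eqref{eq:dominate} for $m+1$.

By \eqref{eq:opt} and \eqref{eq:dominate}, $N_m(\bar J-J_m)\le(1+\kappa)\Gamma$.
Using Lemma~\ref{lem:functional} and \eqref{eq:shift} once more,
\[
(1-\alpha)\ell_m\le v_m^\top(J^*-J_m)
\le v_m^\top(\bar J-J_m)+\kappa\Gamma
\le(1+\kappa)t_m\Gamma+\kappa\Gamma .
\]
Dividing by $1-\alpha$ gives \eqref{eq:loss}.
\end{proof}

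\begin{corollary}[Step Sizes]\label{cor:steps}
Under the assumptions of Theorem~\ref{thm:upper}, the following hold.
\begin{enumerate}
\item[(a)] If $\eta_m=\eta$ for all $m$, then for every real $n>0$ and every $M$,
\[
\#\bigl\{m<M:\ \ell_m>[(1+\kappa)\Lambda_n+\kappa]B\bigr\}
\ \le\ \frac dn\Bigl(M+\frac{\log(1/\sigma)}{\log(1/\rho)}\Bigr).
\]
\item[(b)] If $\eta_m=1/K$ and $c^{(0)}$ is uniform, then one of the first
$\lceil3d\log|\cS|\rceil$ iterates has $\ell_m\le4dB$.
\item[(c)] If $\eta_m\to0$ and $\sum_m\eta_m=\infty$, then
\[
\limsup_{M\to\infty}\frac{\sum_{m<M}\eta_m\ell_m}{\sum_{m<M}\eta_m}
\le[(1+\kappa)d+\kappa]B .
\]
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:steps}]
In (a), each counted index has $t_m>\Lambda_n$. Since
$1+\eta\Lambda_n/\rho=\rho^{-n}$, it contributes more than $n\log(1/\rho)$ to the
left side of \eqref{eq:potential}. All other terms are nonnegative.

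In (b), $\eta/\rho=1/d$ and $d\log(1/\rho)\le1$. With $M=\lceil3d\log|\cS|\rceil$,
inequality \eqref{eq:potential} gives $\min_{m<M}\log(1+t_m/d)\le4/3$. So some $t_m$
is at most $(e^{4/3}-1)d<2.8d$, and \eqref{eq:loss} gives
$\ell_m\le(3.5d+0.25)B\le4dB$.

In (c), all losses vanish if $B=0$, so assume $B>0$. The losses are bounded, so we
may truncate the $t_m$ at a large constant while keeping \eqref{eq:potential} and
\eqref{eq:loss}. Then $\log(1+\eta_mt_m/\rho_m)=\eta_mt_m+o(\eta_m)$ and
$\log(1/\rho_m)=\eta_m+o(\eta_m)$. Divide \eqref{eq:potential} by
$\sum_{m<M}\eta_m$, let $M\to\infty$, and apply \eqref{eq:loss}.
\end{proof}

Part (a) matches the frequency $d/n$ in Theorem~\ref{thm:cycling}. By the first case
in the proof of Theorem~\ref{thm:general}, the linear dependence on $d$ in (b) and
(c) cannot be improved when the solver returns basic solutions. The best iterate can
be identified without knowing $J^*$, because its cost
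$\nu^\top J^{u_m}=\mu_{u_m}^\top g_{u_m}/(1-\alpha)$ is determined by the occupancy
that the update already computes.

To compare generators, fix $\alpha$, $K\ge2$, and the update \eqref{eq:update} with
$\eta\in(0,1)$. For a generator $\mathcal G$, let $W(\mathcal G)$ be the supremum of
$\liminf_m\ell_m/B$. The supremum is over instances with at most $K$ basis functions
and $B>0$, and over runs with basic solutions and strictly positive initial weights.

\begin{corollary}[Minimax Factor]\label{cor:minimax}
Every local generator satisfies $W(\mathcal G)\ge\Lambda_{K-1}$, and
$W(\mathcal G)=\infty$ if it is not greedy. Moreover,
\[
\Lambda_{K-1}\ \le\ W(\mathrm{PIA})\ \le\ \bigl[1+2\alpha(1-\alpha)\bigr]\Lambda_{K-1}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The lower bounds follow from Theorem~\ref{thm:cycling} with $n=d$ and from
Theorem~\ref{thm:smoothing}. For every real $n>K-1$, Corollary~\ref{cor:steps}(a)
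shows that infinitely many iterates of PIA satisfy
$\ell_m\le[(1+\kappa)\Lambda_n+\kappa]B$. Let $n$ decrease to $K-1$ and use
$\Lambda_{K-1}\ge1$.
\end{proof}

For scale, the main scheduling experiments of \citet{li2026} use $K=34$. At this
size, $\Lambda_{K-1}$ is $2^{33}-1$ for $\eta=1/2$, about $282$ for $\eta=1/10$, and
about $55$ for $\eta=1/K$. These are worst-case values over all instances with that
many basis functions. They do not predict the loss on the scheduling problem itself.

\begin{remark}[Other Approximation Bounds]
The uniform error $\eps$ can be replaced by the weighted error that the ALP actually
attains, at the cost of one dimension. Apply Lemma~\ref{lem:volume} to
$(\cV+\R J^*)/\R\one$, which has dimension at most $K$. Lemma~\ref{lem:functional}
and the same induction give $N_m(J^*-J)\le c^{(m)\top}(J^*-J)$ for every feasible
$J$. Hence
\[
\ell_m\le\frac{t_m}{1-\alpha}\,c^{(m)\top}(J^*-J_m),
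\]
where the $t_m$ now satisfy \eqref{eq:potential} with $K$ in place of $d$. Any bound
on the weighted error, such as the Lyapunov bound of \citet{defarias2003}, can be
substituted on the right. \hfill$\square$
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For local generators, basic ALP solutions, and a constant step size $\eta\in(0,1)$,
the best possible guarantee on the limit inferior of the greedy loss is
$\Lambda_{K-1}B$, up to a factor $1+2\alpha(1-\alpha)$. The primal iteration attains
it from strictly positive initial weights, whether or not it converges. The dual
iteration with a uniform target has no guarantee proportional to $B$, so its
convergence theorem cannot be strengthened to one. In the worst case, the results
favor greedy rollouts, a step size of order $1/K$, and retaining the best policy
found.

Our instances are designed examples. They contain unreachable states and small greedy
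margins, and they are consistent with good performance of DIA in applications.
Theorem~\ref{thm:smoothing} concerns the greedy policy of the selected weights and
does not bound the loss of the smoothed policy. Generators that use global
information about the model at states without dual mass, updates that use the basis
functions, and simulated occupancies lie outside our minimax result. It would also be
useful to know which structural properties of queueing and scheduling models rule out
the cycles constructed here.

\end{document}
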